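\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}

\title{Moreau envelopes, Fenchel conjugation and the rigidity of the Attouch--Wets metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fenchel conjugation is known to be an isometry for the Attouch--Wets metric, which compares convex functions through their Moreau envelopes. We prove that it is essentially the only one. Over arbitrary real Hilbert spaces, every isometry from a connected open set of proper lower semicontinuous convex functions onto an open set is either the identity or Fenchel conjugation, up to a rigid motion of the variable, a matching tilt and an additive constant. Over $\R^n$, the same holds for every distance-preserving map of the whole space into itself. As a consequence, most convex functions on $\R^n$ admit no local symmetry.
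\end{abstract}

\section{Introduction}\label{sec:intro}

Convex functions may take the value $\infty$, so it is convenient to compare them after regularization. Following Attouch and Wets \cite{AW}, Planiden and Wang \cite{PW} equip the set $\Gamma_0(\R^n)$ of proper lower semicontinuous (lsc) convex functions with the metric
\begin{equation}\label{e:aw}
d(f,g)=\sum_{i=1}^\infty\frac1{2^i}\,\frac{\|e_1f-e_1g\|_i}{1+\|e_1f-e_1g\|_i},
\qquad \|w\|_i=\sup_{\|x\|\le i}|w(x)|,
\end{equation}
where $e_1f$ is the Moreau envelope of $f$. This metric is complete and describes epi-convergence. It also makes $f\mapsto f^*$ an isometry, and that symmetry is used in \cite{PW} to turn one generic property (coercivity) into another (full domain). We ask: \emph{what other isometries does this space have?}

We answer the question for every real Hilbert space $H$. The bijective isometries of $\Gamma_0(H)$ are exactly the maps of the two forms
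\begin{equation}\label{e:standard}
\begin{aligned}
Tf(y)&=f\big(U^{-1}(y+a)\big)+\langle a,y\rangle+\gamma,\\
Tf(y)&=f^*\big(U^{-1}(y+a)\big)+\langle a,y\rangle+\gamma,
\end{aligned}
\end{equation}
where $U$ is a surjective linear isometry, $a$ is a vector and $\gamma\in\R$. Our main result, Theorem~\ref{t:main}, is local: an isometry from any connected open set onto an open set already has one of these forms. Thus an arbitrarily small ball around $f$, viewed as an abstract metric space with a marked centre, determines $H$ and determines $f$ up to \eqref{e:standard}. For maps of $\Gamma_0(\R^n)$ into itself, surjectivity is automatic (Theorem~\ref{t:finite}). The results are not tied to the particular weights, radii and gauge $t/(1+t)$ in \eqref{e:aw}.

The main task is to recover the pointwise order from $d$, which is bounded and mixes infinitely many seminorms. We do so using the strict concavity of the gauge. Baire category then supplies a function at which the isometry can be computed.

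The paper proceeds as follows. Section~\ref{sec:prelim} collects background material. Section~\ref{sec:metric} describes the metric space in coordinates in which conjugation is multiplication by $-1$. Section~\ref{sec:main} contains the classification, examples showing the role of the assumptions on the range, and applications. Section~\ref{sec:conc} lists open questions.

We now place the result among earlier ones. Artstein-Avidan and Milman \cite{AM} characterized conjugation, up to linear terms, by order reversal; see \cite{IRS} for Banach spaces and \cite{AFM} for functions on a fixed convex set. These theorems assume compatibility with the order on a whole class of functions. We assume nothing about the order and work on a small ball, although Proposition~\ref{p:interval} borrows their idea of following extremal functions. The closest metric result we know is that of Li and Mussnig \cite{LM}, who classified the isometries of certain $L^1$-type metrics on convex functions on $\R^n$. Those isometries all preserve the order, so conjugation does not appear. For convex sets with the Hausdorff metric, the isometries were found by Schneider \cite{Sch} and Gruber and Lettl \cite{GL} in $\R^n$, and by Cheng, He, Liu and Zheng \cite{CHLZ} in Banach spaces. Our passage from unique midpoints to the order parallels their treatment of parallel bodies in \cite{CHLZ}. The local statement is modelled on Mankiewicz's version \cite{Man} of the Mazur--Ulam theorem, which does not apply here because $d$ is not given by a norm and the envelopes have no interior points among continuous functions. In K\"ahler geometry, complex Legendre transforms are local isometries of a different, Riemannian, metric \cite{BCKR}, whose local isometries were studied by Lempert \cite{Lem}. We are not aware of an earlier description of the isometries of \eqref{e:aw}, even for $n=1$.

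\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $H$ and $H'$ are nonzero real Hilbert spaces, $q:=\frac12\|\cdot\|^2$, and $\iota_C$ is the indicator function of a set $C$. For $f\in\Gamma_0(H)$,
$$f^*(p):=\sup_x\{\langle p,x\rangle-f(x)\},\qquad e_1f(z):=\min_x\{f(x)+q(z-x)\},$$
and $\Prox_fz$ is the point at which the minimum is attained. In any metric space, $\B_r(x)$ and $\B_r[x]$ are the open and closed balls. An \emph{isometry} is a distance-preserving map, not necessarily onto. We write $[u,v]$ for a line segment and $\|w\|_\infty:=\sup|w|\in[0,\infty]$. A \emph{bump at $z$} is a function
$$\beta(x)=\big(\max\{0,1-\|x-z\|^2/s^2\}\big)^2,\qquad s>0.$$
It takes values in $[0,1]$, vanishes off $\B_s(z)$, has a Lipschitz gradient, and satisfies $\beta(z)=1$ and $\nabla\beta(z)=0$.

\subsection{Baire category}

A set is \emph{generic} if it contains a countable intersection of dense open sets.

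\begin{fact}[Baire]\label{f:baire}
A generic subset of a nonempty open subset of a complete metric space is nonempty.
\end{fact}

\subsection{Convex analysis}

\begin{fact}\emph{(\cite{Mor}; \cite[Chapters 12--14, 16 and 18]{BC})}\label{f:moreau}
Let $f\in\Gamma_0(H)$.
\begin{itemize}
\item[(i)] $f^{**}=f$, $(e_1f)^*=f^*+q$ and $e_1f+e_1(f^*)=q$.
\item[(ii)] $e_1f$ is convex and Fr\'echet differentiable, $\nabla e_1f=\Id-\Prox_f$, and $\Id-2\Prox_f$ is nonexpansive.
\item[(iii)] $p\in\partial f(x)$ if and only if $x=\Prox_f(x+p)$. In that case $e_1f(x+p)=f(x)+q(p)$.
\end{itemize}
Conversely, every convex Fr\'echet differentiable function on $H$ with nonexpansive gradient equals $e_1f$ for some $f\in\Gamma_0(H)$.
\end{fact}

As in \cite{PW}, $f$ is called \emph{coercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

\begin{fact}\emph{(\cite[Chapters 14 and 16]{BC})}\label{f:coercive}
A function $f\in\Gamma_0(H)$ is coercive if and only if $f^*$ is bounded on bounded sets. A convex function that is bounded on bounded sets is Lipschitz on bounded sets and is everywhere subdifferentiable.
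\end{fact}

\subsection{Affine changes and truncations}

\begin{df}
Let $G(H)$ be the set of $f\in\Gamma_0(H)$ such that both $f$ and $f^*$ are coercive. For $\delta>0$, put $I(f,\delta):=\{h\in\Gamma_0(H):f\le h\le f+\delta\}$.
\end{df}

By Fact~\ref{f:coercive}, $f\in G(H)$ exactly when $f$ is coercive and bounded on bounded sets. So a member of $\Gamma_0(H)$ that differs from a member of $G(H)$ by a bounded function lies in $G(H)$.

\begin{df}
An \emph{affine change} is a map $S:\Gamma_0(H)\to\Gamma_0(H')$ of the form
$$Sf(y)=f\big(A^{-1}(y-b)\big)+\langle c,y\rangle+\gamma,$$
where $A:H\to H'$ is a bounded linear bijection, $b,c\in H'$ and $\gamma\in\R$.
\end{df}

An affine change preserves the order, commutes with adding constants, and maps $G(H)$ onto $G(H')$. Its inverse is an affine change. With $A^{-*}:=(A^*)^{-1}$, we have
\begin{equation}\label{e:graph}
p\in\partial f(x)\iff A^{-*}p+c\in\partial(Sf)(Ax+b).
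\end{equation}

For $f\in\Gamma_0(H)$, $f_0\in G(H)$ and $k\in\N$, let $\tau_k(f,f_0)$ be the greatest lsc convex minorant of $\min\{\max\{f,f_0-k\},f_0+k\}$. It lies between $f_0-k$ and $f_0+k$, and every affine change satisfies
\begin{equation}\label{e:commute}
S\tau_k(f,f_0)=\tau_k(Sf,Sf_0).
\end{equation}

\begin{lem}\label{l:trunc}
Let $f\in\Gamma_0(H)$ and $f_0\in G(H)$. On any given bounded set, $e_1\tau_k(f,f_0)=e_1f$ for all large $k$.
\end{lem}
\begin{proof}
Let $z$ range over a bounded set, and put $x=\Prox_fz$, $p=z-x$ and $\ell=f(x)+\langle p,\cdot-x\rangle\le f$. Then $x$, $p$ and $f(x)=e_1f(z)-q(p)$ stay bounded. Hence so do $f_0(x)$ and
$$\sup(\ell-f_0)=f(x)-\langle p,x\rangle+f_0^*(p).$$
For large $k$, independent of $z$, we thus have $f_0(x)-k\le f(x)$ and $\ell\le f_0+k$. Consequently $h=\tau_k(f,f_0)$ satisfies $\ell\le h$ and $h(x)\le f(x)=\ell(x)$. So $h(x)=f(x)$ and $p\in\partial h(x)$, and Fact~\ref{f:moreau}(iii) gives $e_1h(z)=e_1f(z)$.
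\end{proof}

\section{The metric space of centred envelopes}\label{sec:metric}

Fix weights $\omega_i>0$ with $\sum_i\omega_i=1$ and radii $0<\rho_1<\rho_2<\cdots$ tending to $\infty$. Fix also a bounded, strictly concave function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi'(0)=1$. Such a $\phi$ is continuous, strictly increasing and subadditive, and $\phi(t)\le t$.

\begin{df}\label{d:metric}
With $\|w\|_i:=\sup_{\|x\|\le\rho_i}|w(x)|$, put
$$d(f,g):=\sum_{i=1}^\infty\omega_i\,\phi\big(\|e_1f-e_1g\|_i\big),\qquad f,g\in\Gamma_0(H).$$
\end{df}

The same parameters are used for all Hilbert spaces. The metric \eqref{e:aw} is the case $\omega_i=2^{-i}$, $\rho_i=i$, $\phi(t)=t/(1+t)$. Convergence in $d$ means uniform convergence of the envelopes on bounded sets.

\begin{df}
The \emph{centred envelope} of $f\in\Gamma_0(H)$ is $u_f:=e_1f-\frac12q$. Let $K(H)$ be the set of Fr\'echet differentiable $u:H\to\R$ whose gradient is $\frac12$-Lipschitz, and let $K^\circ(H):=\bigcup_{0<\lambda<1}\lambda K(H)$.
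\end{df}

\begin{lem}\label{l:centred}
The map $f\mapsto u_f$ is a bijection of $\Gamma_0(H)$ onto $K(H)$. Moreover, $u_{f^*}=-u_f$, $u_{f+t}=u_f+t$ for $t\in\R$, and $f\le g$ if and only if $u_f\le u_g$.
\end{lem}
\begin{proof}
We use Fact~\ref{f:moreau}. Since $\nabla u_f=\frac12(\Id-2\Prox_f)$, we have $u_f\in K(H)$. If $u\in K(H)$, then $u+\frac12q$ has a monotone nonexpansive gradient, so it is a Moreau envelope. Injectivity and the other assertions follow from the definition and Fact~\ref{f:moreau}(i).
\end{proof}

We transport $d$, subsets and maps along this bijection without renaming them; for instance, $Tu_f=u_{Tf}$. Segments and convex combinations are always taken in the convex set $K(H)$. For finite $f,g$, Lemma~\ref{l:centred} gives $\sup(f-g)=\sup(u_f-u_g)$. From Definition~\ref{d:metric},
\begin{gather}
\phi(\|u-v\|_1)\le d(u,v)\le\|u-v\|_\infty,\label{e:compare}\\
d(u_0,w)\le d(u_0,u)+d(u_0,v)\quad\text{for }w\in[u,v].\label{e:segment}
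\end{gather}
Balls are star-shaped about their centres, hence connected. The set $K^\circ(H)$ is dense, because $\lambda u\to u$ as $\lambda\uparrow1$. Its members remain in $K(H)$ when a small multiple of a function with Lipschitz gradient is added.

The next proposition is proved in \cite{PW} for $H=\R^n$ and the metric \eqref{e:aw}.

\begin{prop}\label{p:complete}
The space $(\Gamma_0(H),d)$ is complete, and $G(H)$ is generic in it.
\end{prop}
\begin{proof}
For $u,v\in K(H)$ the gradient of $u-v$ is nonexpansive. Taylor's formula therefore gives
\begin{equation}\label{e:grad}
\|\nabla u(x)-\nabla v(x)\|\le\frac{2\|u-v\|_i}{t}+\frac t2\qquad(t>0,\ \|x\|+t\le\rho_i).
\end{equation}
Along a Cauchy sequence, then, both the functions and their gradients converge uniformly on bounded sets, and the limit lies in $K(H)$.

By Facts~\ref{f:moreau}(i) and \ref{f:coercive}, $f$ is coercive if and only if $e_1f$ is. By convexity, this holds if and only if $f$ belongs to all of the open sets
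$$\Big\{f:\ \inf_{\|x\|=R}e_1f(x)-e_1f(0)>mR\text{ for some }R>0\Big\},\qquad m\in\N.$$
These sets are dense, since $e_1f$ is strongly convex when $u_f\in K^\circ(H)$. So coercivity is generic. Conjugation is a bijective isometry by Lemma~\ref{l:centred}, so coercivity of $f^*$ is generic too.
\end{proof}

\begin{df}
A map $T:\Gamma_0(H)\to\Gamma_0(H')$ is \emph{standard} if one of the two formulas \eqref{e:standard} holds for all $f$, with a surjective linear isometry $U:H\to H'$, $a\in H'$ and $\gamma\in\R$.
\end{df}

\begin{prop}\label{p:standard}
The standard maps are exactly the maps
\begin{equation}\label{e:standardu}
u\mapsto\epsilon\,u\circ U^{-1}+\ell,
\end{equation}
where $\epsilon=\pm1$, $U$ is a surjective linear isometry and $\ell$ is a continuous affine function on $H'$. They are bijective isometries. Two standard maps that agree on a nonempty open set are equal.
\end{prop}
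\begin{proof}
Expanding the square shows that the envelope of $y\mapsto f(U^{-1}(y+a))+\langle a,y\rangle+\gamma$ is
$$z\mapsto e_1f(U^{-1}z)+\langle a,z\rangle+\gamma-q(a).$$
Together with $u_{f^*}=-u_f$, this gives \eqref{e:standardu}. Such maps are bijective and preserve each $\|u-v\|_i$. They are affine on the convex set $K(H)$, which yields the last assertion.
\end{proof}

\section{Rigidity results}\label{sec:main}

We first show that, locally and up to conjugation, an isometry between open sets preserves $\sup(f-g)$. We then show that it is locally an affine change, and finally that this affine change is standard.

\subsection{The metric determines the uniform distance and the constants}

Call a pair $u,v\in K(H)$ \emph{$t$-flat} if $\|u-v\|_i=t$ for every $i$, that is, if $\|u-v\|_1=\|u-v\|_\infty=t$.

\begin{lem}\label{l:flat}
Let $\Omega\subseteq K(H)$ and let $T:\Omega\to K(H')$ be an isometry. If $u,v$ is a $t$-flat pair with $t>0$ and $[u,v]\subseteq\Omega$, then $Tu,Tv$ is $t$-flat.
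\end{lem}
\begin{proof}
Let $N\in\N$ and $v_k=u+\frac kN(v-u)$. Put $b_i=\|Tu-Tv\|_i$ and $b_{i,k}=\|Tv_k-Tv_{k-1}\|_i$. Then $b_i\le\sum_{k=1}^Nb_{i,k}$, and
\begin{equation}\label{e:pieces}
\sum_i\omega_i\phi(b_{i,k})=\phi(t/N)\le t/N\qquad(1\le k\le N).
\end{equation}
In particular, $\max_kb_{i,k}\to0$ as $N\to\infty$, for each $i$. Fix $j\in\N$ and $\theta\in(0,1)$. For large $N$ we have $\phi(b_{i,k})\ge\theta b_{i,k}$ for all $i\le j$ and all $k$. Summing \eqref{e:pieces} over $k$ gives $\theta\sum_{i\le j}\omega_ib_i\le t$. Hence $\sum_i\omega_ib_i\le t$. By Jensen's inequality,
$$\phi(t)=d(Tu,Tv)=\sum_i\omega_i\phi(b_i)\le\phi\Big(\sum_i\omega_ib_i\Big)\le\phi(t).$$
Equality holds throughout. As $\phi$ is strictly concave and strictly increasing, every $b_i$ equals $t$.
\end{proof}

A general segment can be replaced by a zigzag of flat ones with the same total length.

\begin{lem}\label{l:sup}
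Let $\Omega\subseteq K(H)$ be open and let $T:\Omega\to K(H')$ be an isometry. If $[u,v]\subseteq\Omega$, then $\|Tu-Tv\|_\infty\le\|u-v\|_\infty$.
\end{lem}
\begin{proof}
Put $w=v-u$ and $t=\|w\|_\infty$. We may assume $0<t<\infty$. Suppose first that $u,v\in K^\circ(H)$. After exchanging $u$ and $v$ if necessary, $w\ge0$ on some open ball contained in $\B_{\rho_1}(0)$. Choose bumps $\beta_1,\beta_2$ at points $z_1,z_2$, with disjoint supports inside that ball, and set
$$\psi=(\beta_1-\beta_2)(t-w).$$
This function is bounded and has a Lipschitz gradient. Also $|\psi|\le t-|w|$, so $|w\pm\psi|\le t$, while $(w+\psi)(z_1)=(w-\psi)(z_2)=t$.

Join $u$ to $v$ by the polygonal path with $2N$ steps that are alternately $(w+\psi)/(2N)$ and $(w-\psi)/(2N)$. Its points have the form $u+sw+s'\psi$ with $0\le s\le1$ and $0\le s'\le1/(2N)$. For large $N$ they lie in $K(H)$, and also in $\Omega$, since $[u,v]$ is compact. Consecutive vertices form $t/(2N)$-flat pairs. Lemma~\ref{l:flat} and the triangle inequality give $\|Tu-Tv\|_\infty\le t$.

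In general, $[\lambda u,\lambda v]\subseteq\Omega$ for $\lambda<1$ close to $1$, so $\|T(\lambda u)-T(\lambda v)\|_\infty\le t$. As $\lambda\uparrow1$, the difference converges pointwise to $Tu-Tv$.
\end{proof}

\begin{prop}\label{p:constants}
Let $T$ map $\B_{6r}(u_0)\subseteq K(H)$ isometrically onto $\B_{6r}(Tu_0)\subseteq K(H')$.
\begin{itemize}
\item[(i)] $\|Tu-Tv\|_\infty=\|u-v\|_\infty$ for all $u,v\in\B_{3r}(u_0)$.
\item[(ii)] There is $\epsilon\in\{-1,1\}$ such that $T(u+t)=Tu+\epsilon t$ for all $u\in\B_{2r}(u_0)$ and $|t|\le r$.
\end{itemize}
\end{prop}
\begin{proof}
(i) By \eqref{e:segment}, Lemma~\ref{l:sup} applies to both $T$ and $T^{-1}$.

(ii) Let $u\in\B_{2r}(u_0)$ and $0<|t|\le r$. By \eqref{e:compare}, $v:=T^{-1}(Tu+t)$ lies in $\B_{3r}(u_0)$, and $\|u-v\|_\infty=|t|$ by (i). Suppose that $w\in K(H)$ satisfies
\begin{equation}\label{e:mid}
\|w-u\|_\infty\le|t|/2,\qquad\|w-v\|_\infty\le|t|/2.
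\end{equation}
Then $w\in\B_{3r}(u_0)$, and (i) forces $Tw=Tu+t/2$. So $(u+v)/2$ is the only solution of \eqref{e:mid}.

Assume that $u\in K^\circ(H)$, so that $(u+v)/2\in K^\circ(H)$. If $|u(z)-v(z)|<|t|$ at some $z$, then adding to $(u+v)/2$ a small multiple of a narrow bump at $z$ gives a second solution. Hence $|u-v|\equiv|t|$, and $v=u\pm t$ because $H$ is connected. By density and continuity, this holds for every $u\in\B_{2r}(u_0)$.

Write $T^{-1}(Tu+t)=u+\epsilon(u,t)t$. The sign $\epsilon(u,t)$ is continuous, so it is constant on each of the connected sets $\B_{2r}(u_0)\times(0,r]$ and $\B_{2r}(u_0)\times[-r,0)$. The two constants agree because $T^{-1}$ is injective.
\end{proof}

\subsection{Maps between order intervals are affine changes}

\begin{prop}\label{p:interval}
Let $f_0\in G(H)$, $g_0\in G(H')$ and $\delta>0$. Let $T:I(f_0,\delta)\to I(g_0,\delta)$ be a bijection such that
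\begin{equation}\label{e:supdiff}
\sup(Tf-Th)=\sup(f-h)\qquad\text{for all }f,h\in I(f_0,\delta).
\end{equation}
Then $T$ is the restriction of exactly one affine change.
\end{prop}
\begin{proof}
Write $I=I(f_0,\delta)$. Its members and their conjugates are finite and continuous. By \eqref{e:supdiff}, $T$ is an order isomorphism, so $Tf_0=g_0$. Consider the Fenchel--Young gap
$$F(x,p):=f_0(x)+f_0^*(p)-\langle x,p\rangle.$$
It is continuous, and in each variable separately it is convex with infimum $0$. The sets $W_p:=\{x:F(x,p)<\delta\}$ are therefore nonempty, open and convex, and they cover $H$. Put
$$\ell_p:=\langle p,\cdot\rangle-f_0^*(p)+\delta,\qquad L_p:=\max\{f_0,\ell_p\}=f_0+\max\{0,\delta-F(\cdot,p)\}.$$
The map $p\mapsto L_p$ is injective, since $L_p$ has gradient $p$ on $\{L_p>f_0\}=W_p$. Define $F'$ and $L'_{p'}$ in the same way from $g_0$.

\medskip\noindent\emph{Step 1. The functions $L_p$ are exactly the minimal elements of}
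$$M:=\{f\in I:\sup(f-f_0)=\delta\}.$$

Clearly $L_p\in M$. Let $f\in M$ with $f\le L_p$, and choose $x_j$ with $f(x_j)-f_0(x_j)\to\delta$. Then $F(x_j,p)\to0$, so $(x_j)$ is bounded by coercivity. The convex function $k=f-\ell_p$ is nonpositive on $W_p$, and $k(x_j)\to0$. Let $y\in H$. Since $f_0$ is Lipschitz on bounded sets, there is $t>0$ such that $y_j:=x_j+t(x_j-y)\in W_p$ for all large $j$. By convexity,
$$(1+t)k(x_j)\le tk(y)+k(y_j)\le tk(y).$$
So $k(y)\ge0$. Thus $f\ge\ell_p$ and $f=L_p$, which shows that $L_p$ is minimal.

Conversely, let $f$ be minimal in $M$, and let $W=\{f>f_0\}$, a nonempty open set. Suppose that $x_1,x_2\in W$ and $p_j\in\partial f(x_j)$ with $p_1\ne p_2$. Cover $H$ by two closed half-spaces $C_1,C_2$ with $p_j\notin C_j$, and put $h_j=(f^*+\iota_{C_j})^*$. Then $f=\max\{h_1,h_2\}$. The two functions $\max\{f_0,h_j\}$ lie in $I$ and have maximum $f$. So one of them lies in $M$, and equals $f$ by minimality. For that $j$ we have $h_j=f$ on $W$. Hence $p_j\in\partial h_j(x_j)\subseteq\dom h_j^*=C_j$, a contradiction.

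So a single vector $p$ is a subgradient of $f$ at every point of $W$, and $f=\max\{f_0,\langle p,\cdot\rangle-f^*(p)\}$. Since $\sup(f-f_0)=\delta$, we get $f_0^*(p)-f^*(p)=\delta$, that is, $f=L_p$.

\medskip\noindent\emph{Step 2. $T$ is induced by a map of points.}

By Step 1, there is a bijection $P:H\to H'$ with $TL_p=L'_{Pp}$. For $f\in I$ we have $\sup(f_0-f)\le0$ and $\sup(\ell_p-f)=\delta+f^*(p)-f_0^*(p)\ge0$. The last number is therefore $\sup(L_p-f)$, and \eqref{e:supdiff} gives
\begin{equation}\label{e:P}
(Tf)^*(Pp)-g_0^*(Pp)=f^*(p)-f_0^*(p).
\end{equation}
Since $\sup(f^*-h^*)=\sup(h-f)$, the map $f^*\mapsto(Tf)^*$ from $I(f_0^*-\delta,\delta)$ to $I(g_0^*-\delta,\delta)$ also satisfies the hypotheses. Applying \eqref{e:P} to it, we obtain a bijection $X:H\to H'$ with
\begin{equation}\label{e:X}
Tf(Xx)-g_0(Xx)=f(x)-f_0(x)\qquad(f\in I,\ x\in H).
\end{equation}
For $f=L_p$, this reads
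\begin{equation}\label{e:gap}
\min\{\delta,F'(Xx,Pp)\}=\min\{\delta,F(x,p)\}\qquad(x,p\in H).
\end{equation}

\medskip\noindent\emph{Step 3. $X$ and $P$ are affine.}

Let $x_0,x_1\in W_p$, $0<t<1$ and $x_t=(1-t)x_0+tx_1$. The set
$$O=\{p'\in H':F'(Xx_s,p')<\delta\text{ for }s=0,t,1\}$$
is open and contains $Pp$. Since $P$ is onto, \eqref{e:gap} shows that for every $p'\in O$,
$$F'(Xx_t,p')-(1-t)F'(Xx_0,p')-tF'(Xx_1,p')=f_0(x_t)-(1-t)f_0(x_0)-tf_0(x_1).$$
The right side is independent of $p'$. The left side is affine in $p'$, with gradient $(1-t)Xx_0+tXx_1-Xx_t$, so this vector is zero. Thus $X$ is affine on each $W_p$. It is then locally affine along every line, hence affine. The same argument with the two variables exchanged applies to $P$.

\medskip\noindent\emph{Step 4. Existence and uniqueness.}

Write $Xx=Ax+b$ and $Pp=Cp+c$ with linear bijections $A,C$. On the nonempty open set $\{F<\delta\}$, equation \eqref{e:gap} becomes
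\begin{equation}\label{e:bilinear}
g_0(Xx)-f_0(x)-\langle c,Xx\rangle=\langle Ax,Cp\rangle-\langle x,p\rangle+\kappa(p),
\end{equation}
where $\kappa$ depends only on $p$. Taking a difference in $x$ and then one in $p$, inside a product of small balls, gives $\langle Ax,Cp\rangle=\langle x,p\rangle$ for all small $x,p$, and so for all $x,p$. As $C$ is onto, $A$ has a closed graph and is bounded. The left side of \eqref{e:bilinear} is now constant on each $W_p$, so it is a constant $\gamma$ on $H$. By \eqref{e:X}, $Tf(Xx)=f(x)+\langle c,Xx\rangle+\gamma$. Thus $T$ is the restriction of an affine change.

Suppose that an affine change with data $\tilde A,\tilde b,\tilde c,\tilde\gamma$ also extends $T$. Fix $x$, and put $y=Xx$ and $\tilde y=\tilde Ax+\tilde b$. By \eqref{e:X}, every function $L'_{p'}-g_0$ takes the same value at $y$ and $\tilde y$. So $F'(y,\cdot)-F'(\tilde y,\cdot)$ vanishes on the nonempty open set $\{F'(y,\cdot)<\delta\}$. Its gradient is $\tilde y-y$, whence $\tilde y=y$. Finally, $Tf_0=g_0$ gives $\tilde c=c$ and $\tilde\gamma=\gamma$.
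\end{proof}

Every affine change preserves the uniform distance. To single out the standard ones, we use flat pairs once more.

\begin{prop}\label{p:orthogonal}
If an affine change $S$ maps a nonempty open set $\Omega\subseteq\Gamma_0(H)$ isometrically onto an open set $\Omega'\subseteq\Gamma_0(H')$, then $S$ is standard.
\end{prop}
\begin{proof}
For $f\in\Gamma_0(H)$ and $z\in H$, put $x=\Prox_fz$, $p=z-x$ and
$$\Phi_f(z):=(Ax+b)+(A^{-*}p+c).$$
By \eqref{e:graph} and Fact~\ref{f:moreau}, $\Phi_f:H\to H'$ is a homeomorphism, whose inverse is built in the same way from $S^{-1}$ and $Sf$. By \eqref{e:grad}, $\Phi_f(z)$ is also continuous in $f$.

Let $f\in\Omega$ with $u_f\in K^\circ(H)$, and suppose that $\|\Phi_f(z)\|\le\rho_1$. Take a bump $\beta$ at $z$, and define $h$ by $u_h=u_f+t\beta$, where $t>0$ is so small that $h\in\Omega$ and $[u_{Sf},u_{Sh}]\subseteq\Omega'$. From $f\le h\le f+t$ we get $0\le u_{Sh}-u_{Sf}\le t$. Since $\nabla\beta(z)=0$ and $\beta(z)=1$, Fact~\ref{f:moreau} gives $p\in\partial h(x)$ and $h(x)=f(x)+t$. By \eqref{e:graph} and Fact~\ref{f:moreau}(iii), $u_{Sh}-u_{Sf}$ equals $t$ at $\Phi_f(z)$. So $u_{Sf},u_{Sh}$ is a $t$-flat pair. Lemma~\ref{l:flat}, applied to $S^{-1}$, gives $\|\beta\|_1=1$, that is, $\|z\|\le\rho_1$.

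Taking the contrapositive and passing to limits in $z$ and $f$, we find that
$$\|z\|\ge\rho_1\ \Longrightarrow\ \|\Phi_f(z)\|\ge\rho_1\qquad\text{for every }f\in\Omega.$$
The same argument for $S^{-1}$ gives the converse. Hence, for $f\in\Omega$, the homeomorphism $\Phi_f$ maps $\B_{\rho_1}(0)$ onto the corresponding ball of $H'$, and so it maps the boundary sphere onto the boundary sphere.

Adding $\langle a,\cdot\rangle$ to $u_f$ replaces $(x,p)$ by $(x-a,p+a)$, and keeps $f$ in $\Omega$ when $a$ is small. Thus $\|\Phi_f(z)+(A^{-*}-A)a\|=\rho_1$ for $\|z\|=\rho_1$ and all small $a$. A sphere contains no nontrivial segment, so $A^{-*}=A$, and $A$ is a surjective linear isometry. Now $\Phi_f(z)=Az+b+c$ matches the two spheres, which forces $b=-c$. This is the first formula in \eqref{e:standard}.
\end{proof}

\subsection{Isometries are standard}

We can now prove the two main theorems.

\begin{thm}\label{t:main}
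Let $\Omega\subseteq\Gamma_0(H)$ be nonempty, open and connected. Every isometry $T$ of $\Omega$ onto an open subset of $\Gamma_0(H')$ is the restriction of a unique standard map.
\end{thm}
\begin{proof}
By Proposition~\ref{p:standard} and connectedness, it suffices to show that $T$ agrees with a standard map near each $u_0\in\Omega$. Write $\Omega_s=\B_s(u_0)$, and choose $r>0$ such that $\Omega_{6r}\subseteq\Omega$ and $\B_{6r}(Tu_0)\subseteq T(\Omega)$. Then $T(\Omega_s)=\B_s(Tu_0)$ for $s\le6r$. Composing $T$ with conjugation if necessary, we may assume that $\epsilon=1$ in Proposition~\ref{p:constants}.

Let $h\in\Omega_r$. In terms of centred envelopes, $I(h,r)$ is the closed $\|\cdot\|_\infty$-ball of radius $r/2$ about $u_h+r/2$. It lies in $\Omega_{2r}$, and likewise $I(Th,r)\subseteq T(\Omega_{2r})$. By Proposition~\ref{p:constants}, $T$ maps $I(h,r)$ onto $I(Th,r)$, and for $u,v\in I(h,r)$,
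$$\sup(u-v)=\|u+r-v\|_\infty-r=\|Tu+r-Tv\|_\infty-r=\sup(Tu-Tv).$$
If moreover $h\in G(H)$ and $Th\in G(H')$, Proposition~\ref{p:interval} yields an affine change $S_h$ that agrees with $T$ on $I(h,r)$.

By Proposition~\ref{p:complete}, both $G(H)$ and $T^{-1}(G(H'))$ meet $\Omega_{r/2}$ in generic subsets. By Fact~\ref{f:baire}, we can fix $f_0\in\Omega_{r/2}$ with $f_0\in G(H)$ and $Tf_0\in G(H')$. Put $S=S_{f_0}$. We claim that $T=S$ on $\Omega_{r/2}$.

First let $f\in\Omega_{r/2}$ with $\|u_f-u_{f_0}\|_\infty<\infty$. The segment $[u_{f_0},u_f]$ lies in $\Omega_r$ by \eqref{e:segment}. For each $u_h$ on it, $h-f_0$ is bounded, and so is $Th-Tf_0$ by Proposition~\ref{p:constants}(i). Hence $S_h$ is defined. If two points of the segment satisfy $\|u_h-u_{h'}\|_\infty\le r/3$, then $I(h,r)\cap I(h',r)$ contains $I(h+r/3,r/3)$. The uniqueness in Proposition~\ref{p:interval}, applied to this smaller interval, gives $S_h=S_{h'}$. After finitely many such steps we reach $S_f=S$, and so $Tf=Sf$.

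Now let $f\in\Omega_{r/2}$ be arbitrary, and put $f_k=\tau_k(f,f_0)$. By Lemma~\ref{l:trunc}, $f_k\to f$, so the previous case applies to $f_k$ for large $k$. Using \eqref{e:commute} and Lemma~\ref{l:trunc} again,
$$Tf=\lim_kTf_k=\lim_kSf_k=\lim_k\tau_k(Sf,Sf_0)=Sf.$$
This proves the claim, and $S$ is standard by Proposition~\ref{p:orthogonal}.
\end{proof}

\begin{cor}\label{c:group}
The group of bijective isometries of $\Gamma_0(H)$ is $(H\times\R)\rtimes\big(O(H)\times\{\pm1\}\big)$, acting by \eqref{e:standardu}, where $O(H)$ is the orthogonal group of $H$.
\end{cor}
\begin{proof}
Take $\Omega=\Gamma_0(H)$ in Theorem~\ref{t:main}. The data $\ell$, $\epsilon$ and $U$ are determined by the images of $u=0$, $u=1$ and the continuous linear functions.
\end{proof}

In finite dimensions we adapt the classical packing proof that an isometry of a compact metric space into itself is onto.

\begin{thm}\label{t:finite}
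Let $1\le m\le n$, and let $T:\Gamma_0(\R^n)\to\Gamma_0(\R^m)$ be any isometry. Then $m=n$ and $T$ is standard.
\end{thm}
\begin{proof}
Assume first that $m=n$. By Theorem~\ref{t:main}, we need only show that $T$ is onto. Its range is complete, hence closed. Suppose that some $w\in K(\R^n)$ has distance $\eta>0$ from the range. By \eqref{e:grad} and the Arzel\`a--Ascoli theorem, the sets $\{u\in K(\R^n):\|u\|_1\le s\}$ are compact. So is $K_0=\{u\in K(\R^n):u(0)=0,\ \nabla u(0)=0\}$. Put
$$R=\max_{u\in K_0}d(Tu,w)<\sup\phi.$$
By \eqref{e:compare}, all balls $\B_R[u]$ with $u\in K_0$ lie in one compact set. Every closed ball of radius $R$ is isometric to one of these, by subtracting an affine function. Hence there is a largest integer $N$ such that some closed ball of radius $R$ contains $N$ points at mutual distances at least $\eta$. Choose such a set $E\subseteq\B_R[u]$ with $u\in K_0$. Then $T(E)\cup\{w\}\subseteq\B_R[Tu]$ consists of $N+1$ such points, a contradiction.

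If $m<n$, let $\pi:\R^n\to\R^m$ be a coordinate projection. Then $u\mapsto(Tu)\circ\pi$ is an isometry of $K(\R^n)$ into itself that is not onto, which we have just excluded.
\end{proof}

Theorem~\ref{t:finite} has no counterpart in infinite dimensions.

\begin{ex}
Let $V:H\to H$ be a linear isometry that is not onto. Then $u\mapsto u\circ V^*$ is an isometry of $K(H)$ into itself that is not standard.
\end{ex}
\begin{proof}
The gradient $V\circ\nabla u\circ V^*$ is $\frac12$-Lipschitz, and $V^*$ maps each $\B_{\rho_i}[0]$ onto itself. The range omits $\langle a,\cdot\rangle$ for $a\notin\ran V$.
\end{proof}

One might expect the openness of the range in Theorem~\ref{t:main} to be automatic when $H=H'=\R^n$. This fails on the real line.

\begin{ex}\label{x:line}
Let $\rho_i=i$ and $s=1/8$. Define $\sigma(y)=2y$ for $|y|\le s$ and $\sigma(y)=y\pm s$ for $\pm y\ge s$. On a sufficiently small ball $\Omega\subseteq\Gamma_0(\R)$ about the function $f=0$, the formula
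$$Tf(y)=f(\sigma(y))+s\max\{|y|,s\}$$
defines an isometry into $\Gamma_0(\R)$ that is not the restriction of a standard map.
\end{ex}
\begin{proof}
By \eqref{e:grad}, we can choose $\Omega$ so that $|z-\Prox_fz|\le s$ for $f\in\Omega$ and $|z|\le1$. Then $\Prox_f([-1,1])\supseteq[-\frac78,\frac78]$, so at each point of this interval $f$ is finite and has a subgradient in $[-s,s]$. The lsc function $Tf$ is convex on each of the three intervals where $\sigma$ is affine. At $y=s$ its one-sided derivatives satisfy $2f'_-(2s)\le f'_+(2s)+s$, and the point $-s$ is symmetric. Thus $Tf\in\Gamma_0(\R)$.

Let $z\ge\frac12$, $x=\Prox_fz$ and $p=z-x$. Since $\Prox_f$ is nondecreasing, $x\ge\frac38>2s$, and so $p+s\in\partial(Tf)(x-s)$. By Fact~\ref{f:moreau}(iii) and symmetry,
\begin{equation}\label{e:outside}
\Prox_{Tf}z=\Prox_fz\mp s,\qquad e_1Tf(z)=e_1f(z)+s|z|-\tfrac12s^2\qquad(\pm z\ge\tfrac12).
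\end{equation}
For any $f,g\in\Gamma_0(\R)$, the definition of the envelope gives
$$(f-g)(\Prox_fz)\le e_1f(z)-e_1g(z)\le(f-g)(\Prox_gz).$$
Hence, if an interval $J$ satisfies $\Prox_h([-\frac12,\frac12])\subseteq J\subseteq\Prox_h([-1,1])$ for $h=f$ and $h=g$, then
$$\|e_1f-e_1g\|_i=\max\Big\{\sup_J|f-g|,\ \sup_{1/2\le|z|\le i}|e_1f(z)-e_1g(z)|\Big\}.$$
For $f,g\in\Omega$ we may take $J=[-\frac34,\frac34]$. For $Tf,Tg$ we may take $J=[-\frac58,\frac58]$, by \eqref{e:outside}. The map $\sigma$ carries the second interval onto the first, so the first supremum is unchanged by $T$. The second is unchanged by \eqref{e:outside}. Thus $T$ is an isometry.

A standard map sends $0$ to an affine function or to a function whose domain is a point, and $T0=s\max\{|\cdot|,s\}$ is neither.
\end{proof}

\subsection{Conjugation, strong minimizers and generic asymmetry}

Our first application identifies Fenchel conjugation from the metric and $n+1$ of its values.

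\begin{cor}
Let $T:\Gamma_0(\R^n)\to\Gamma_0(\R^n)$ be an isometry with $T\iota_{\{x\}}=\langle x,\cdot\rangle$ for $x=0$ and for all $x$ in a basis of $\R^n$. Then $Tf=f^*$ for every $f$.
\end{cor}
\begin{proof}
By Theorem~\ref{t:finite}, $f\mapsto(Tf)^*$ has the form \eqref{e:standardu}. It fixes the centred envelopes $\frac12q-\langle x,\cdot\rangle+q(x)$ of the given indicator functions. The case $x=0$ gives $\epsilon=1$ and $\ell=0$, and the other cases give $U=\Id$.
\end{proof}

Next we treat the two classes studied in \cite{PW}. Recall that $f$ is \emph{strongly convex} if $f-\mu q$ is convex for some $\mu>0$, and that a minimizer is \emph{strong} if all minimizing sequences converge to it.

\begin{cor}
In $\Gamma_0(\R^n)$, the following hold.
\begin{itemize}
\item[(i)] The isometries of the set of strongly convex functions into itself are exactly the maps given by the first formula in \eqref{e:standard}.
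\item[(ii)] The isometries of the set of functions with a strong minimizer into itself are exactly the maps $f\mapsto f\circ U^{-1}+\gamma$, with $U$ orthogonal and $\gamma\in\R$.
\end{itemize}
\end{cor}
\begin{proof}
The listed maps preserve the respective sets. Both sets are dense \cite{PW}. By completeness, an isometry of either one extends to $\Gamma_0(\R^n)$, and the extension is standard by Theorem~\ref{t:finite}. The second formula in \eqref{e:standard} sends $\iota_{\{0\}}$, which is in both sets, to an affine function, which is in neither. If $a\ne0$, the first formula sends $\frac12\|a\|\,\|\cdot\|$, which has a strong minimizer, to a function that is unbounded below.
\end{proof}

Call $f$ \emph{locally symmetric} if some ball $\B_r(f)$ admits an isometry onto itself that fixes $f$ and is not the identity.

\begin{thm}
The locally symmetric functions form a closed, nowhere dense subset of $\Gamma_0(\R^n)$.
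\end{thm}
\begin{proof}
By Theorem~\ref{t:main} and \eqref{e:standardu}, $u\in K(\R^n)$ is locally symmetric if and only if the group
$$\Sigma_u=\{(\epsilon,U)\in\{\pm1\}\times O(\R^n):\ \epsilon\,u\circ U^{-1}-u\text{ is affine}\}$$
is nontrivial. If $U\ne\Id$, some power of $U$ has an eigenvalue with nonpositive real part. So $\Sigma_u$ is nontrivial exactly when it meets the compact set of pairs with $\epsilon=-1$ or $\|U-\Id\|\ge1$. Passing to convergent subsequences of such pairs shows that this is a closed condition on $u$.

By mollification, smooth functions are dense in $K(\R^n)$. For a smooth $u\in K(\R^n)$ and $0<t<1$, put
$$v_t(x)=(1-t)u(x)+\frac t4\sum_{j=1}^n\big(\max\{0,x_j-j\}\big)^2.$$
Then $v_t\in K(\R^n)$, and $v_t\to u$ as $t\downarrow0$. The function $v_t$ fails to be locally $C^2$ exactly on the hyperplanes $\{x_j=j\}$. If $(\epsilon,U)\in\Sigma_{v_t}$, then $U$ permutes these hyperplanes. Their distances from the origin are distinct, so $U$ fixes the point of least norm of each, and $U=\Id$. As $v_t$ is not affine, $\epsilon=1$. Thus the functions that are not locally symmetric are dense.
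\end{proof}

\section{Conclusion}\label{sec:conc}

Up to conjugation, the Attouch--Wets metric on an arbitrarily small ball determines the order of convex functions and the inner product of the underlying space. Its only symmetries are the standard maps \eqref{e:standard}.

We leave two questions open. For $n\ge2$, is every isometry from a ball of $\Gamma_0(\R^n)$ into $\Gamma_0(\R^n)$ standard? Example~\ref{x:line} uses different tilts on the two components of the complement of an interval, so it does not carry over directly. Second, does Theorem~\ref{t:main} hold for the gauge $\phi(t)=\min\{1,t\}$? Our proof of Lemma~\ref{l:flat} needs strict concavity.

\begin{thebibliography}{99}

\bibitem{AFM} S. Artstein-Avidan, D. I. Florentin and V. D. Milman, Order isomorphisms on convex functions in windows, arXiv:1510.03632.

\bibitem{AM} S. Artstein-Avidan and V. Milman, The concept of duality in convex analysis, and the characterization of the Legendre transform, \emph{Ann. of Math.} 169 (2009), 661--674.

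\bibitem{AW} H. Attouch and R. J.-B. Wets, Isometries for the Legendre--Fenchel transform, \emph{Trans. Amer. Math. Soc.} 296 (1986), 33--60.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BCKR} B. Berndtsson, D. Cordero-Erausquin, B. Klartag and Y. A. Rubinstein, Complex Legendre duality, \emph{Amer. J. Math.} 142 (2020), 323--339.

\bibitem{CHLZ} L. Cheng, W. He, C. Liu and Z. Zheng, Surjective Hausdorff isometries of hyperspaces of bounded closed convex sets, arXiv:2609.18252.

\bibitem{GL} P. M. Gruber and G. Lettl, Isometries of the space of convex bodies in Euclidean space, \emph{Bull. London Math. Soc.} 12 (1980), 455--462.

\bibitem{IRS} A. N. Iusem, D. Reem and B. F. Svaiter, Order preserving and order reversing operators on the class of convex functions in Banach spaces, \emph{J. Funct. Anal.} 268 (2015), 73--92.

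\bibitem{Lem} L. Lempert, Isometries in spaces of K\"ahler potentials, arXiv:1702.05937.

\bibitem{LM} B. Li and F. Mussnig, Metrics and isometries for convex functions, arXiv:2010.12846.

\bibitem{Man} P. Mankiewicz, On extension of isometries in normed linear spaces, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 20 (1972), 367--371.

\bibitem{Mor} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{PW} C. Planiden and X. Wang, Strongly convex functions, Moreau envelopes and the generic nature of convex functions with strong minimizers, \emph{SIAM J. Optim.} 26 (2016), 1341--1364; arXiv:1507.07144.

\bibitem{Sch} R. Schneider, Isometrien des Raumes der konvexen K\"orper, \emph{Colloq. Math.} 33 (1975), 219--224.

\end{thebibliography}
\end{document}
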